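# A Correction and a Short Convergence Proof for the Simultaneous Deterministic Perturbation Actor-Critic Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chinthalapati and Bhatnagar state that their deterministic perturbation actor-critic algorithm converges with probability one to a small neighborhood of the local maxima of a finite discounted Markov decision process. We show by a two-state example that this statement is false as printed. We then make two changes to the algorithm, neither of which can be omitted, and prove the claimed conclusion for the repaired algorithm under the original hypotheses. In fact, the iterates converge to the set of optimal policies itself once the perturbation size is below an explicit constant. The proof rests on one supermartingale inequality and uses no differential equation approximation.**

## I. Introduction

A Markov decision process (MDP) whose transitions can only be simulated may be solved by running two recursions together. A critic estimates the value of the current policy, and a slower actor improves that policy. Chinthalapati and Bhatnagar [1] propose such a scheme, in which the actor probes randomized policies with periodic perturbations of size $\delta$. Let $J$ be the set of local maxima of the associated projected gradient flow, and let $J^\epsilon$ be its $\epsilon$-neighborhood. Their Theorem 1 asserts that for each $\epsilon>0$ there is a $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$, the policies converge to $J^\epsilon$ with probability one.

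Konda and Borkar [2] analyze two-timescale actor-critic algorithms through limiting ordinary differential equations (ODEs). Bhatnagar et al. [3] introduce perturbations built from Hadamard matrices, and Bhatnagar and Kumar [4] use simultaneous perturbations in an actor. The argument in [1] follows this line. It combines a stability theorem, interpolated trajectories, Gronwall's inequality, Hirsch's lemma and the Kushner–Clark theorem, and it refers to [4] for the boundary of the simplex. Singh et al. [5] give a recent general treatment of projected two-timescale recursions through the Skorokhod map, with an application to a different actor. We know of no other proof of the theorem of [1], and of no earlier correction to it.

That theorem cannot be proved as it stands, because it is false (Proposition 1). **Our convergence theorem therefore concerns a repaired algorithm.** Its actor reads a fresh sample instead of the critic's running average, and its perturbed policy is kept feasible by shrinking instead of projection. The class of MDPs, the step sizes, the perturbation sequences, the critic recursion and the number of simulations are those of [1]. The conclusion is stronger than the one claimed there, since a single $\delta_0$ serves every $\epsilon$.

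Over one cycle of perturbations, the repaired actor behaves like projected Q-ascent. The closest result we know is that of Liu et al. [6]. They use the optimal action gap to prove finite termination of projected Q-ascent with a noise-free temporal difference critic. We borrow that use of the gap. From the policy mirror descent literature [7], [8] we borrow the pairing of the performance difference identity [9] with a visitation-weighted distance to an optimal policy. We minimize this distance over all optimal policies, letting the weights vary with the policy. The actor's gain and the loss due to the critic's bias are then both controlled by the same distance, so one inequality gives convergence. Ties and boundary points need no separate argument. Apart from basic dynamic programming, we quote only two martingale convergence theorems.

Section II fixes notation, and Section III describes both algorithms. Section IV proves convergence of the repaired one. Section V gives the counterexamples, and Section VI concludes.

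## II. A Prelude

### A. Markov Decision Process (MDP)

The states are $S=\{1,\dots,s\}$ and the actions are $a^0,\dots,a^d$, where $d\ge1$ is written $|A|$ in [1]. Action $u$ moves state $i$ to state $j$ with probability $P_{ij}(u)$ and earns $R(i,u,j)$, where $|R|<M$. The discount factor is $\alpha\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

Let $D=\{x\in\mathbb R^d: x\ge0,\ \sum_l x_l\le1\}$, and let $\Gamma$ be the Euclidean projection onto $D$. A policy is a point $\pi\in D^s$. The vector $\pi_i$ lists the probabilities of $a^1,\dots,a^d$ in state $i$, and $a^0$ receives the remainder. For $V\in\mathbb R^s$ put

$$Q_V(i,u)=\sum_jP_{ij}(u)[R(i,u,j)+\alpha V(j)],\qquad q_i(V)=\big(Q_V(i,a^l)-Q_V(i,a^0)\big)_{l=1}^d,$$

$$(B^\pi V)(i)=Q_V(i,a^0)+\langle q_i(V),\pi_i\rangle. \tag{1}$$

We use the following standard facts [10, Ch. 6]. The operator $B^\pi$ is a monotone $\alpha$-contraction in $\|\cdot\|$. Its fixed point is the value function $V^\pi$, and $\|V^\pi\|\le M/(1-\alpha)$. The Bellman equation $V(i)=\max_uQ_V(i,u)$ has a unique solution $V^*$, and $V^\pi\le V^*$ for all $\pi$.

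Call $u$ *greedy* at $i$ if $Q_{V^*}(i,u)=V^*(i)$. Then $V^\pi=V^*$ exactly when $\pi$ uses only greedy actions. Let $J$ be the nonempty compact set of these optimal policies. We check below that it is the set $J$ of [1]. Let $\gamma$ be the least positive value of $V^*(i)-Q_{V^*}(i,u)$, with $\gamma=1$ if there is none.

### B. Local Maxima

Let $P(z)$ be the transition matrix of a policy $z$, and put $G^z=(I-\alpha P(z))^{-1}=\sum_{k\ge0}\alpha^kP(z)^k$. This matrix is nonnegative and continuous in $z$. Its diagonal entries are at least $1$, and its rows sum to $1/(1-\alpha)$. Since

$$V^z-V^\pi=\alpha P(z)(V^z-V^\pi)+(B^zV^\pi-B^\pi V^\pi),$$

we obtain the performance difference identity

$$V^z(j)-V^\pi(j)=\sum_iG^z_{ji}\,\langle q_i(V^\pi),z_i-\pi_i\rangle. \tag{2}$$

In particular, $V^\pi$ is Lipschitz in $\pi$, and $\nabla_{\pi_i}V^\pi(i)=G^\pi_{ii}\,q_i(V^\pi)$.

The flow in [1, eq. (14)] is

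$$\dot\pi_i=\bar\Gamma[\nabla_{\pi_i}V^\pi(i)], \tag{3}$$

where $\bar\Gamma$ projects onto the tangent cone of $D$ at $\pi_i$. Thus $\pi$ is an equilibrium if and only if each $\pi_i$ maximizes $\langle q_i(V^\pi),\cdot\rangle$ over $D$. By (1), this says that $V^\pi$ solves the Bellman equation, that is, $\pi\in J$. Every local maximum is an equilibrium, and every point of $J$ is a global maximum. Hence the local maxima for (3) are exactly the points of $J$.

### C. Martingale Convergence

We use the almost sure convergence of $L^2$-bounded martingales and the following theorem of Robbins and Siegmund [11]. Let $X_r,A_r,E_r$ be nonnegative integrable random variables adapted to a filtration $(\mathcal G_r)$. Suppose that

$$\mathbb E[X_{r+1}\mid\mathcal G_r]\le X_r-A_r+E_r$$

and that $\sum_rE_r<\infty$ almost surely. Then, almost surely, $X_r$ converges and $\sum_rA_r<\infty$.

## III. The Algorithm

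As in [1], fix an integer $L\ge1$ and decreasing sequences $a(n),b(n)\in(0,1)$ with

$$\sum_na(n)=\sum_nb(n)=\infty,\qquad\sum_n\big(a(n)^2+b(n)^2\big)<\infty,\qquad a(n)=o(b(n)).$$

Take $d$ columns, other than the first, of a normalized Hadamard matrix of order $C$. (The count $d-1$ in [1] is a misprint, since the perturbations have $d$ coordinates.) For each $i$, let $\Delta_i(n)\in\{\pm1\}^d$ run cyclically through the resulting rows. By orthogonality of the columns, for every $n$,

$$\sum_{m=n}^{n+C-1}\Delta_i(m)=0,\qquad\sum_{m=n}^{n+C-1}\Delta_i(m)\Delta_i(m)^T=CI. \tag{4}$$

Different states may share the same sequence.

Fix any $\pi(0)\in D^s$ and $V_0\in\mathbb R^s$. Round $n$ uses the perturbed policy $\bar\pi_i(n)=p(\pi_i(n),\Delta_i(n))$ and consists of the steps $k=nL,\dots,nL+L-1$. At step $k$, independently for each state $i$, draw an action $u$ from $\bar\pi_i(n)$ and a state $\xi$ from $P_{i\cdot}(u)$. Then set

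$$Y_k(i)=R(i,u,\xi)+\alpha V_k(\xi),\qquad V_{k+1}(i)=(1-b(n))V_k(i)+b(n)Y_k(i). \tag{5}$$

The round ends with the actor update

$$\pi_i(n+1)=\Gamma\Big[\pi_i(n)+a(n)\frac{Z_n(i)}{\delta}\Delta_i(n)\Big]. \tag{6}$$

The coordinatewise inverse of $\Delta_i(n)$, which appears in [1], equals $\Delta_i(n)$. The two algorithms differ only in $Z_n$ and $p$:

$$\text{original:}\qquad Z_n=V_{nL},\qquad p(x,\Delta)=\Gamma(x+\delta\Delta); \tag{7}$$

$$\text{repaired:}\qquad Z_n=Y_{nL},\qquad p(x,\Delta)=(1-2d\delta)x+\delta(\mathbf 1+\Delta). \tag{8}$$

In (8), $\mathbf 1$ is the all-ones vector and $\delta\le1/(2d)$. Thus $p(x,\Delta)$ is a convex combination of $x$ and $(\mathbf 1+\Delta)/(2d)\in D$, with weight $2d\delta$ on the latter. Shrinking to make room for a perturbation is a device of Flaxman et al. [12].

Let $\mathcal F_k$ be the finite $\sigma$-field generated by the draws before step $k$. During round $n$,

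$$\mathbb E[Y_k\mid\mathcal F_k]=B^{\bar\pi(n)}V_k. \tag{9}$$

The repair is suggested by [1] itself. The drift computed in [1, eq. (24)] applies an unprojected perturbation to the first transition alone. That is the form of (9), the conditional mean of the fresh sample.

## IV. Convergence Analysis

Induction in (5) gives $\|V_k\|,\|Y_k\|\le\max\{\|V_0\|,M/(1-\alpha)\}$. Put

$$\eta(n)=a(n)^2+b(n)^2+a(n)-a(n+C),$$

so that $\sum_n\eta(n)<\infty$. For either choice of $Z_n$ and of $p$, and for $n\le m\le n+C$,

$$\pi(m)-\pi(n)=O(a(n)),\qquad V_{mL}-V_{nL}=O(b(n)),\qquad 0\le a(n)-a(m)\le\eta(n). \tag{10}$$

All constants in $O(\cdot)$ are deterministic and independent of time. They may depend on $\delta$.

We first compare the critic with the value of the unperturbed policy.

*Lemma 1:* For the repaired algorithm, with probability one,

$$\limsup_n\|V_{nL}-V^{\pi(n)}\|\le\theta:=\frac{4dM\delta}{(1-\alpha)^2}.$$

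*Proof:* Write $n=\lfloor k/L\rfloor$, $\beta_k=b(n)$ and $\zeta_k=Y_k-B^{\bar\pi(n)}V_k$. By (9), the $\zeta_k$ are bounded martingale differences. Since $\sum\beta_k^2<\infty$, the series $\sum\beta_k\zeta_k$ converges almost surely. Fix a path on which it does, so that $r_k=\sum_{l\ge k}\beta_l\zeta_l\to0$.

Put $U_k=V_k+r_k-V^{\pi(n)}$. In one step, $V^{\pi(n)}$ changes by $O(a(n))=o(\beta_k)$. Hence (5) gives

$$U_{k+1}=(1-\beta_k)U_k+\beta_k\big(B^{\bar\pi(n)}V_k-V^{\pi(n)}+o(1)\big).$$

The policy $\bar\pi(n)$ mixes $\pi(n)$ with another policy, which has weight $2d\delta$. Since $|Q_{V^\pi}|\le M/(1-\alpha)$ for every $\pi$,

$$\|B^{\bar\pi(n)}V^{\pi(n)}-V^{\pi(n)}\|\le2d\delta\cdot\frac{2M}{1-\alpha}=(1-\alpha)\theta.$$

By contraction, $\|B^{\bar\pi(n)}V_k-V^{\pi(n)}\|\le\alpha\|U_k\|+(1-\alpha)\theta+o(1)$. So for any $\theta'>\theta$ and all large $k$,

$$\|U_{k+1}\|-\theta'\le\big(1-(1-\alpha)\beta_k\big)\big(\|U_k\|-\theta'\big).$$

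As $\sum\beta_k=\infty$, we get $\limsup\|U_k\|\le\theta'$. Let $\theta'\downarrow\theta$ and recall that $r_k\to0$. ■

Next we follow the actor through one cycle.

*Lemma 2:* Let $Z_n=Y_{nL}$, with either choice of $p$. For every $\mathcal F_{nL}$-measurable $y\in D$,

$$\mathbb E\big[|y-\pi_i(n+C)|^2\mid\mathcal F_{nL}\big]\le|y-\pi_i(n)|^2-2a(n)\langle h,y-\pi_i(n)\rangle+O(\eta(n)),$$

where

$$h=\frac1\delta\sum_{m=n}^{n+C-1}\big\langle q_i(V_{nL}),\,p(\pi_i(n),\Delta_i(m))\big\rangle\,\Delta_i(m). \tag{11}$$

For the repaired algorithm, $h=Cq_i(V_{nL})$.

*Proof:* The projection $\Gamma$ does not increase the distance to $y$. Thus, for $n\le m<n+C$,

$$|y-\pi_i(m+1)|^2\le|y-\pi_i(m)|^2-\frac{2a(m)}\delta Y_{mL}(i)\langle\Delta_i(m),y-\pi_i(m)\rangle+O(a(n)^2).$$

Sum over $m$ and condition on $\mathcal F_{nL}$. By (9), (1) and the tower property, we may replace $Y_{mL}(i)$ inside the expectation by

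$$Q_{V_{mL}}(i,a^0)+\big\langle q_i(V_{mL}),\,p(\pi_i(m),\Delta_i(m))\big\rangle.$$

The middle term is then $a(m)$ times a bounded Lipschitz function of the bounded pair $(\pi_i(m),V_{mL})$. By (10), replacing $a(m),\pi_i(m),V_{mL}$ by their values at $m=n$ costs $O(\eta(n))$. The terms containing $Q_{V_{nL}}(i,a^0)$ now sum to zero by (4), and the remaining terms give (11).

Under (8), $p(\pi_i(n),\Delta_i(m))$ is $\delta\Delta_i(m)$ plus a vector independent of $m$. The two identities in (4) then give $h=Cq_i(V_{nL})$. ■

Now let $w_i^z=\sum_jG^z_{ji}$ and $H=s/(1-\alpha)$, so that $w_i^z\ge1$ and $\sum_iw_i^z=H$. Define

$$W(\pi)=\min_{z\in J}\sum_iw_i^z\,|z_i-\pi_i|^2.$$

The minimum exists by compactness. The function $W$ is bounded, and $W(\pi)\ge\operatorname{dist}(\pi,J)^2$.

*Lemma 3:* If $z$ attains the minimum in $W(\pi)$, then for every $V\in\mathbb R^s$,

$$\sum_iw_i^z\langle q_i(V),z_i-\pi_i\rangle\ge\frac12\big(\gamma-4H\sqrt d\,\|V-V^\pi\|\big)\sqrt{W(\pi)/H}.$$

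*Proof:* Let $\mu$ be the maximum over states of the total probability that $\pi$ gives to non-greedy actions. Moving this probability to a greedy action in each state produces a point of $J$ and moves each $\pi_i$ by at most $2\mu$. Hence $W(\pi)\le4H\mu^2$.

Since $V^\pi=B^\pi V^\pi\le B^\pi V^*$, we have $V^*(j)-V^\pi(j)\ge\gamma\mu$ at a state $j$ attaining $\mu$. Summing (2) over $j$ therefore gives

$$\sum_iw_i^z\langle q_i(V^\pi),z_i-\pi_i\rangle=\sum_j\big(V^*(j)-V^\pi(j)\big)\ge\gamma\mu\ge\frac\gamma2\sqrt{W(\pi)/H}.$$

To pass from $V^\pi$ to $V$, use $|q_i(V)-q_i(V^\pi)|\le2\sqrt d\,\|V-V^\pi\|$ and the Cauchy–Schwarz bound $\sum_iw_i^z|z_i-\pi_i|\le\sqrt{HW(\pi)}$. ■

*Theorem 1:* Let

$$\delta_0=\min\Big\{\frac1{2d},\ \frac{\gamma(1-\alpha)^3}{64\,s\,d^{3/2}M}\Big\}.$$

For every $\delta\in(0,\delta_0]$ and all initial values, the repaired algorithm satisfies $\operatorname{dist}(\pi(n),J)\to0$ with probability one. In particular, it converges to $J^\epsilon$ for every $\epsilon>0$.

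*Proof:* Write $W_n=W(\pi(n))$ and $e_n=4H\sqrt d\,\|V_{nL}-V^{\pi(n)}\|$. By Lemma 1 and the choice of $\delta_0$, $\limsup e_n\le\gamma/4$ almost surely.

Choose a minimizer $z$ for $W(\pi(n))$ as a function of $\pi(n)$. It is $\mathcal F_{nL}$-measurable, and $W_{n+C}\le\sum_iw_i^z|z_i-\pi_i(n+C)|^2$. Apply Lemma 2 with $y=z_i$, sum with the weights $w_i^z$, and use Lemma 3. This gives

$$\mathbb E[W_{n+C}\mid\mathcal F_{nL}]\le W_n-Ca(n)(\gamma-e_n)\sqrt{W_n/H}+O(\eta(n)). \tag{12}$$

Here $\gamma-e_n\ge\gamma/2-(e_n-\gamma/2)^+$, and almost surely the positive part is nonzero only finitely often. The Robbins–Siegmund theorem therefore applies along $n=rC$. Almost surely, $W_{rC}$ converges and

$$\sum_ra(rC)\sqrt{W_{rC}}<\infty.$$

Since $a(n)$ is decreasing, $\sum_ra(rC)\ge C^{-1}\sum_na(n)=\infty$. Hence $W_{rC}\to0$, and so $\operatorname{dist}(\pi(rC),J)\to0$. The first bound in (10) extends this to all $n$. ■

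## V. Counterexamples for the Original Algorithm

### A. The Running Average

The first example refutes Theorem 1 of [1]. It also shows that changing $p$ alone is not enough.

Take $S=\{1,2\}$ and any $d\ge1$. From either state, action $a^0$ leads to state $1$ and every other action leads to state $2$. The reward is $1$ if the next state is $2$, and $0$ otherwise. Thus $J$ consists of the policies that never use $a^0$. Start from $V_0=0$ and the uniform policy $\pi(0)\notin J$.

*Proposition 1:* Let $Z_n=V_{nL}$, with either choice of $p$, and let $\epsilon=\frac13\operatorname{dist}(\pi(0),J)$. For every $\alpha$, every $L$, all admissible step sizes and every $0<\delta<1/(d(d+1))$, there is positive probability that $\operatorname{dist}(\pi(n),J)\ge2\epsilon$ for all $n$.

*Proof:* By (4) and (10), on every sample path,

$$\sum_{m=n}^{n+C-1}a(m)V_{mL}(i)\Delta_i(m)=\sum_{m=n}^{n+C-1}\big[a(m)V_{mL}(i)-a(n)V_{nL}(i)\big]\Delta_i(m)=O(\eta(n)).$$

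Splitting a longer sum into full cycles and at most one incomplete cycle gives

$$\sup_{n\ge N}\Big|\sum_{m=N}^na(m)\frac{V_{mL}(i)}\delta\Delta_i(m)\Big|=O\Big(a(N)+\sum_{m\ge N}\eta(m)\Big). \tag{13}$$

Choose $\rho\in(0,\epsilon/2)$ such that the ball of radius $\rho$ about $\pi_i(0)$ lies in $D$. The right side of (13) is deterministic and tends to zero. Fix $N$ for which it is less than $\rho$.

The bound on $\delta$ ensures that every perturbation of the uniform policy gives $a^0$ positive probability. As long as only $a^0$ has been drawn, $Y_k$ and $V_k$ vanish and the policy does not move. Hence $\pi(N)=\pi(0)$ with positive probability.

On this event, (13) and induction show that the projection in (6) never acts, and that $|\pi_i(n)-\pi_i(0)|<\rho$ for all $n$ and both $i$. Thus $|\pi(n)-\pi(0)|<\epsilon$ for all $n$. ■

The failure is not confined to rare sample paths. The bound (13) holds in every MDP, with a constant independent of the step sizes. Given any $\delta$ and any interior initial policy, use the admissible step sizes $a(n+N),b(n+N)$ with $N$ large. Then the original algorithm stays as close to its initial policy as we please on *every* path. The same argument applies if the actor reads $V_{(n+1)L}$.

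The step that fails in [1] is its Lemma 4, which asserts that the critic tracks $V^{\bar\pi(n)}$ with vanishing error. That vector generally jumps by an amount of order $\delta$ between rounds, while the critic moves only by $O(b(n))$.

### B. The Projected Perturbation

The second example shows that changing $Z_n$ alone is not enough either. Take one state, $d=2$ and $C=4$. Give $a^0,a^1,a^2$ the rewards $1,0,-3$, so that $J=\{(0,0)\}$. Start from $V_0=0$ and $\pi(0)=v:=(1,0)$.

*Proposition 2:* Let $Z_n=Y_{nL}$ and $p(x,\Delta)=\Gamma(x+\delta\Delta)$. For every $\delta\in(0,1)$, with positive probability, $\limsup_n\operatorname{dist}(\pi(n),J)\ge1/2$.

*Proof:* Here $q(V)=(-1,-4)$ for all $V$, so (11) is a continuous function $h(x)$ of the current policy $x$. The perturbations are $(1,1)$, $(1,-1)$, $(-1,1)$ and $(-1,-1)$. At $v$ they produce the policies $v$, $v$, $(1-\delta,\delta)$ and $(1-\delta,0)$, respectively. Hence

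$$h(v)=-3(-1,1)+(-1,-1)=(2,-4).$$

For $x\in D$, it follows that $\langle h(v),v-x\rangle=2(1-x_1)+4x_2\ge2|v-x|$. By continuity, there is a $\rho\in(0,1/2)$ such that $\langle h(x),v-x\rangle\ge0$ whenever $x\in D$ and $|v-x|\le\rho$. Lemma 2 now gives a constant $K$ such that, on $\{|v-\pi(n)|\le\rho\}$,

$$\mathbb E\big[|v-\pi(n+4)|^2\mid\mathcal F_{nL}\big]\le|v-\pi(n)|^2+K\eta(n). \tag{14}$$

Fix $N$ with $K\sum_{n\ge N}\eta(n)\le\rho^2/2$. With positive probability the first $N$ rounds draw only $a^1$, in which case all samples vanish and $\pi(N)=v$. Condition on this event, and let $\tau$ be the first $r$ with $|v-\pi(N+4r)|>\rho$. Summing (14) up to $\tau$ gives, for every $r$,

$$\rho^2\,\mathbb P(\tau\le r)\le\mathbb E\,|v-\pi(N+4\min(r,\tau))|^2\le\rho^2/2.$$

So $\tau=\infty$ with conditional probability at least $1/2$. In that case every $\pi(N+4r)$ is at distance at least $1/2$ from $J$. ■

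## VI. Conclusions

The algorithm of [1] can stall at a non-optimal policy, because its critic averages out the perturbations that its actor needs to detect. With a fresh sample and an affine perturbation, the claimed convergence holds under the original hypotheses, and the iterates approach the optimal set itself. The proof reduces to inequality (12). We have not addressed rates of convergence or asynchronous updates.
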